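\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\def\R{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp diameter bounds for optimal transport partitions]{Sharp diameter bounds for optimal transport partitions of the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimal transport, partitions of the sphere, Laguerre cells}
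\subjclass[2020]{49Q22, 41A55, 60D05}

\begin{abstract}
Optimal transport from the uniform measure on $\S^{n-1}$ to $L$ equal point masses divides the sphere into sets of equal area. For every power cost with exponent $1<p<\infty$, we show that their diameters are at most a constant times the $\infty$-Monge--Kantorovich distance between the two measures. This strengthens a theorem of Kitagawa and Takatsu, and gives the optimal order $L^{-1/(n-1)}$ for well distributed points. For independent uniform points and $n\geq 3$, we show that the largest diameter has the exact order $(\log L/L)^{1/(n-1)}$.
\end{abstract}
\maketitle

\section{Introduction}
In this paper we bound the diameters of the sets into which optimal transport to a finite set of points divides the unit sphere $\S^{n-1}$. The bound is linear in the $\infty$-Monge--Kantorovich distance. A local version of it, together with a matching lower bound, determines the order of the largest diameter when the points are random.

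The sphere can be divided into $L$ sets of equal area and diameter $O(L^{-1/(n-1)})$, and by a volume comparison this order is optimal. Constructions are due to Feige and Schechtman \cite[Lemma 21]{FS} and Leopardi \cite{Leo}, with extensions to metric measure spaces by Gigante and Leopardi \cite{GL} and Voinov \cite{Voi}. Kitagawa and Takatsu \cite{KT} proposed to produce equal area partitions by optimal transport instead. Their diameter bound, recalled in \eqref{eqn: KT} below, rests on the $L^\infty$ estimates of \cite{BJR,JR} and does not reach the optimal order for any choice of points. Finer information on optimal transport to rough measures comes from large-scale regularity theory. In flat space this was developed for the quadratic cost by Goldman, Huesmann, and Otto \cite{GHO}, and recently, with a logarithmic loss, for exponents $p\geq2$ by Goldman, Koch, and Trevisan \cite{GKT}. We compare our results with theirs in Remark~\ref{rem: comparison}.

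We use the following notation. Throughout, $n\geq 2$, $m:=n-1$, and $1<p<\infty$. The letter $C$ denotes positive constants that depend only on $n$ and $p$ and may change from line to line, and $s\asymp t$ means $s/C\leq t\leq Cs$. We write $\sigma$ for the uniform probability measure on $\S^{n-1}$, $|\S^{n-1}|$ for the total area, $d_\S$ for the geodesic distance, and $\cB(y,r)$ for open geodesic balls. Diameters are taken with respect to $d_\S$. Open balls in $\R^m$ are written $B_r(x)$, with $B_r:=B_r(0)$. For distinct points $\omega_1,\dots,\omega_L\in\S^{n-1}$ we put
\[
\nu:=\frac1L\sum_{l=1}^L\delta_{\omega_l}.
\]
The cost $c$ is either of the two functions
\[
c(x,y)=\frac1p\,d_\S(x,y)^p,\qquad c(x,y)=\frac1p\,|x-y|^p_{\R^n},
\]
and all results below hold for both.

\begin{definition}
For $1\leq q\leq\infty$, the \emph{$q$-Monge--Kantorovich distance} $\mk_q(\mu_1,\mu_2)$ between probability measures on $\S^{n-1}$ is the minimum of $\|d_\S\|_{L^q(\gamma)}$ over all couplings $\gamma$ of $\mu_1$ and $\mu_2$. The \emph{optimal transport partition} associated with $\omega_1,\dots,\omega_L$ consists of the closed \emph{cells}
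\[
D_l:=\left\{x\in\S^{n-1}\mid c(x,\omega_l)+\lambda_l\leq c(x,\omega_k)+\lambda_k\text{ for all }k\right\},
\]
where $\lambda_1,\dots,\lambda_L\in\R$ are chosen so that $\sigma(D_l)=1/L$ for every $l$.
\end{definition}
Distinct cells overlap in null sets, because $c(\cdot,\omega_l)-c(\cdot,\omega_k)$ is real analytic off a finite set and is nowhere locally constant. The weights $\lambda_l$ exist by Kantorovich duality \cite[Theorem 5.10]{Vil}. They are unique up to a common additive constant. Indeed, let $\lambda_l'$ be another choice with cells $D_l'$, and let $I$ be the set of indices maximizing $\lambda_l-\lambda'_l$. The closed set $\bigcup_{l\in I}D_l$ lies in the open set $\S^{n-1}\setminus\bigcup_{l\notin I}D'_l$ and has the same measure, so by connectedness both are the whole sphere.

Up to null sets, these are the partitions of \cite[Theorems 1.2 and 1.3]{KT}. Those theorems state, with explicit constants, that
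\begin{equation}\label{eqn: KT}
\max_{1\leq l\leq L}\diam(D_l)\leq C\mk_p(\sigma,\nu)^{\frac{p}{n-1+p}}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm: main}
For any $1<p<\infty$ and any distinct $\omega_1,\dots,\omega_L\in\S^{n-1}$, the optimal transport partition satisfies
\[
\max_{1\leq l\leq L}\diam(D_l)\leq C\mk_\infty(\sigma,\nu).
\]
\end{theorem}

If $\{E_l\}_{l=1}^L$ is any equal area partition with $\omega_l\in E_l$, then sending $E_l$ to $\omega_l$ shows that $\mk_\infty(\sigma,\nu)\leq\max_l\diam(E_l)$. Hence we obtain:

\begin{corollary}\label{cor: optimal}
For every equal area partition $\{E_l\}_{l=1}^L$ with $\omega_l\in E_l$,
\[
\max_{1\leq l\leq L}\diam(D_l)\leq C\max_{1\leq l\leq L}\diam(E_l).
\]
In particular, if one point is chosen arbitrarily in each set of the partition of \cite{FS} or \cite{Leo}, then $\diam(D_l)\asymp L^{-1/(n-1)}$ for all $l$.
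\end{corollary}

\begin{remark}
For every $1<q<\infty$ one has $\mk_\infty(\sigma,\nu)\leq C_{n,q}\mk_q(\sigma,\nu)^{q/(n-1+q)}$; see \cite{JR} and the proof of \cite[Theorem 1.2]{KT}. Thus Theorem~\ref{thm: main} implies \eqref{eqn: KT}, and allows the exponent $p$ on its right side to be replaced by any such $q$. Since always $\mk_p(\sigma,\nu)\geq L^{-1/(n-1)}/C$, the bound \eqref{eqn: KT} gives at best the power $p/(n-1+p)$ of the optimal order. Corollary~\ref{cor: optimal} shows that the power $1$ in Theorem~\ref{thm: main} cannot be increased. Our constants come from a compactness argument and, unlike those of \cite{KT}, are not explicit.
\end{remark}

Our second result says that a cell is only weakly affected by irregularities of $\nu$ far from its point. For $y\in\S^{n-1}$ and $r>0$ let
\[
h(y,r):=\inf\left\{\mk_\infty(\nu,\tilde\nu)\mid\tilde\nu\text{ is a probability measure equal to }\sigma\text{ on }\cB(y,r)\right\}.
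\]
This is nondecreasing in $r$, and equals $\mk_\infty(\sigma,\nu)$ for $r\geq\pi$.

\begin{theorem}\label{thm: local}
There are $\alpha\in(0,1/3]$ and $C_0\geq1$, depending only on $n$ and $p$, with the following property. If $y_0\in\S^{n-1}$ and $\rho>0$ satisfy
\begin{equation}\label{eqn: local hyp}
h(y_0,r)\leq\rho^{1-\alpha}r^\alpha\qquad\text{for all }r\geq\rho,
\end{equation}
then the union of the cells $D_l$ with $\omega_l\in\cB(y_0,\rho)$ has diameter at most $C_0\rho$.
\end{theorem}

For random points, \cite[Corollary 1.6]{KT} bounds the expected largest diameter at a rate that is no faster than $L^{-1/(3n-2)}$. We find the exact order.

\begin{theorem}\label{thm: random}
Let $n\geq3$ and $L\geq 2$, and let $\omega_1,\dots,\omega_L$ be independent with law $\sigma$. Then
\begin{equation}\label{eqn: tail}
\mathbb{P}\left(\diam(D_1)>tL^{-\frac1{n-1}}\right)\leq C\exp(-t^{n-1}/C)\qquad\text{for all }t>0.
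\end{equation}
Moreover, with probability tending to one as $L\to\infty$,
\begin{equation}\label{eqn: two sided}
\frac1C\left(\frac{\log L}{L}\right)^{\frac1{n-1}}\leq\max_{1\leq l\leq L}\diam(D_l)\leq C\left(\frac{\log L}{L}\right)^{\frac1{n-1}},
\end{equation}
and $\mathbb{E}(\max_l\diam(D_l))$ satisfies the same two bounds.
\end{theorem}

\begin{remark}
For random points in a square, the $\infty$-Monge--Kantorovich distance has the larger order $(\log L)^{3/4}L^{-1/2}$ \cite{LS}. This is one reason for localizing Theorem~\ref{thm: main}.
\end{remark}

\begin{remark}\label{rem: comparison}
The closest earlier works are \cite{GHO} and \cite{GKT}. For the quadratic cost in flat space, a bound of the type in Theorem~\ref{thm: local} can be read off from \cite{GHO}. The result \cite[Theorem 1.3]{GKT} concerns $p\geq2$ in flat space of dimension at least three. In our normalization, it assumes that local $\mk_p$ distances to the uniform measure are $O(\rho)$ at all scales above $\rho$, which is less than asking the same of $\mk_\infty$. It reaches the scale $\rho\log(1/\rho)$ and bounds displacements by that quantity. For random points this corresponds to diameters $O((\log L)^{1+1/m}L^{-1/m})$. Theorem~\ref{thm: local} reaches the scale $\rho$ itself, for all $p>1$, in all dimensions, and on a curved space. We know of no earlier lower bound as in \eqref{eqn: two sided}.

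We take from \cite{GHO,GKT} the plan of descending through the scales while subtracting a constant displacement. The shifted costs \eqref{eqn: Phi} appear in \cite{GKT}, and the approximation of optimal transport by an equation of $p$-Laplace type was established by Koch \cite{Koch}. Those works compare transport energies. We work instead with the oscillation of the dual potential, which we control by an isoperimetric argument for its level sets. Improvement of flatness by compactness, uniformly in a subtracted slope, is familiar from degenerate elliptic equations \cite{IS,APR}.
\end{remark}

\section{Diameter bounds for partitions of the sphere}
We start from the classical interior estimate for $q$-harmonic functions.

\begin{theorem}[\cite{DiB,Tol}]\label{thm: qharmonic}
Let $1<q<\infty$. There are $\alpha_1\in(0,1)$ and $C_{m,q}$, depending only on $m$ and $q$, such that every bounded weak solution $W\in W^{1,q}_{\mathrm{loc}}(B_{1/2})$ of $\dv(|\nabla W|^{q-2}\nabla W)=0$ satisfies $\|W\|_{C^{1,\alpha_1}(B_{1/3})}\leq C_{m,q}\|W\|_{L^\infty(B_{1/2})}$.
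\end{theorem}

We also use two isoperimetric inequalities; see \cite[Chapter 2]{Led}. By the Brunn--Minkowski inequality, $|E+B_t|^{1/m}\geq|E|^{1/m}+t|B_1|^{1/m}$ for nonempty Borel $E\subset\R^m$. By the L\'evy--Schmidt inequality, if $E\subset\S^{n-1}$ is Borel and $\sigma(E)\geq\sigma(\cB(y,r))>0$, then the $t$-neighborhood of $E$ has measure at least $\sigma(\cB(y,r+t))$.

Define
\[
u:=\max_{1\leq l\leq L}\left(-c(\cdot,\omega_l)-\lambda_l\right),\qquad\Gamma:=\bigcup_{l=1}^LD_l\times\{\omega_l\},\qquad\gamma:=\sum_{l=1}^L\sigma|_{D_l}\otimes\delta_{\omega_l}.
\]
Then $\gamma$ is a coupling of $\sigma$ and $\nu$ concentrated on $\Gamma$, and
\begin{equation}\label{eqn: support}
u(x')-u(x)\geq c(x,y)-c(x',y)\qquad\text{for }(x,y)\in\Gamma,\ x'\in\S^{n-1}.
\end{equation}
We write $\osc$ for the difference of supremum and infimum. The first lemma is the estimate at the largest scale.

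\begin{lemma}\label{lem: global}
We have $\sup_\Gamma c\leq\osc_{\S^{n-1}}u\leq C\mk_\infty(\sigma,\nu)^{p-1}$.
\end{lemma}
\begin{proof}
The first inequality is \eqref{eqn: support} with $x'=y$. Let $H:=\mk_\infty(\sigma,\nu)\in(0,\pi]$. Gluing $\gamma$ to a coupling that realizes $H$, we get a random triple $(x,y,z)$ such that $(x,y)\in\Gamma$, $d_\S(y,z)\leq H$, and both $x$ and $z$ have law $\sigma$. By \eqref{eqn: support}, $u\geq u(x)-(2H)^p$ on $\cB(z,H)$.

For $j\geq1$ let $A_j:=\{u\geq\max u-j(2H)^p\}$, a closed set of positive measure. If $x\in A_j$ then $\cB(z,H)\subset A_{j+1}$. So $A_{j+1}$ contains the $H$-neighborhood of a set of measure at least $\sigma(A_j)$. By the L\'evy--Schmidt inequality and induction, $\sigma(A_{j+1})$ is at least the measure of a ball of radius $jH$. Thus $A_{j+1}=\S^{n-1}$ for $j=\lceil\pi/H\rceil$, which proves the second inequality.
\end{proof}

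At smaller scales we work in coordinates. Let $c_0(z):=|z|^p/p$ for $z\in\R^m$.

\begin{lemma}\label{lem: chart}
There is $R_0>0$, depending only on $n$ and $p$, such that each $y_0\in\S^{n-1}$ is the origin of a smooth chart with coordinate domain $B_{R_0}$ in which $\sigma$ is Lebesgue measure divided by $|\S^{n-1}|$ and the following hold. For $r\leq R_0$ we have $\cB(y_0,r/2)\subset B_r\subset\cB(y_0,2r)$, and $|x-y|/2\leq d_\S(x,y)\leq2|x-y|$. The cost is $C^1$, and for $x\neq y$ and $\zeta\in\R^m$,
\begin{gather}
|c(x,y)-c_0(y-x)|\leq C(|x|+|y|)|x-y|^p,\label{eqn: cost0}\\
|D^2c(x,y)|\leq C|x-y|^{p-2},\qquad-\langle D_xD_yc(x,y)\zeta,\zeta\rangle\geq|x-y|^{p-2}|\zeta|^2/C.\label{eqn: cost2}
\end{gather}
\end{lemma}
\begin{proof}
Start from normal coordinates with volume density $\mathcal J$, and replace $x_m$ by $\int_0^{x_m}\mathcal J(x_1,\dots,x_{m-1},t)\,dt$. The new chart preserves volume, and its differential at $0$ is an isometry. The squared geodesic or chordal distance is smooth near $(0,0)$ and vanishes together with its gradient on the diagonal. By Taylor's formula it equals $\langle g(x,y)(y-x),y-x\rangle$, where $g$ is smooth and $g(0,0)$ is the identity. Hence $c(x,y)=G(x,y,y-x)$, where $G(x,y,z)$ is smooth for $z\neq0$, is $p$-homogeneous in $z$, and satisfies $G(0,0,\cdot)=c_0$. This gives \eqref{eqn: cost0}, the upper bound in \eqref{eqn: cost2}, and
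\[
-D_xD_yc(x,y)=D^2c_0(y-x)+O\left((|x|+|y|)|x-y|^{p-2}\right).
\]
The eigenvalues of $D^2c_0(z)$ are comparable to $|z|^{p-2}$, so all claims hold for small $R_0$. By rotation, the constants do not depend on $y_0$.
\end{proof}

For $a\in\R^m$ define the shifted cost
\begin{equation}\label{eqn: Phi}
\Phi_a(\xi):=\frac{c_0(a+\xi)-c_0(a)-\langle\nabla c_0(a),\xi\rangle}{(1+|a|)^{p-2}}.
\end{equation}
It is convex, nonnegative, and $C^1$, with $\Phi_a(0)=0$. Since $p-2>-1$, we have the elementary estimates
\begin{equation}\label{eqn: segment}
\int_0^1|a+t\xi|^{p-2}dt\asymp\int_0^1(1-t)|a+t\xi|^{p-2}dt\asymp(|a|+|\xi|)^{p-2},
\end{equation}
and therefore
\begin{equation}\label{eqn: Phi size}
\begin{split}
\Phi_a(\xi)&\asymp\left(\frac{|a|+|\xi|}{1+|a|}\right)^{p-2}|\xi|^2,\\
|\nabla\Phi_a(\beta+\xi)-\nabla\Phi_a(\beta)|&\leq C\left(\frac{|a+\beta|+|\xi|}{1+|a|}\right)^{p-2}|\xi|.
\end{split}
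\end{equation}
Put $p_0:=\min\{p,2\}$. The ratio $(|a|+|\xi|)/(1+|a|)$ lies between $1$ and $|\xi|$. Treating $|\xi|\leq1$ and $|\xi|\geq1$ separately, we find that $|\nabla\Phi_a|\leq C(1+\Phi_a)$ and
\begin{equation}\label{eqn: Phi growth}
|\xi|^{p_0}\leq C(1+\Phi_a(\xi)),\qquad1+\Phi_a(\xi+\zeta)\leq\exp(C|\zeta|)(1+\Phi_a(\xi)).
\end{equation}
Treating $|\xi|\leq1+|a|$ and $|\xi|\geq1+|a|$ separately, we also find that
\begin{equation}\label{eqn: Phi error}
(1+|a|)^{2-p}|a+\xi|^p\leq C\left((1+|a|)^2+\Phi_a(\xi)\right).
\end{equation}
Let $\mathcal F$ consist of the functions $\Phi_a$ and the quadratic forms $\frac12\langle D^2c_0(e)\xi,\xi\rangle$ with $|e|=1$. Every sequence $\Phi_{a_k}$ has a subsequence converging in $C^1_{\mathrm{loc}}$ to a member of $\mathcal F$; the quadratic forms arise when $|a_k|\to\infty$.

The next lemma treats the limiting problem. Estimates uniform in the shift also appear in \cite{APR} and \cite[Appendix A]{GKT}; we include a proof of the form we need.

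\begin{lemma}\label{lem: limit}
There are $\alpha_0\in(0,1)$ and $C_1$, depending only on $n$ and $p$, with the following property. Let $\Phi\in\mathcal F$, and let $w:B_{1/2}\to[-1,1]$ and $V:B_{1/2}\to\R^m$ be measurable with $\Phi(V)\in L^1(B_{1/2})$ and $\dv V=0$ weakly. Suppose that
\begin{equation}\label{eqn: limit ineq}
\int\chi\,(\Phi(V)-\Phi(\beta))\leq-\int w\,\langle\nabla\chi,V-\beta\rangle
\end{equation}
for all $\beta\in\R^m$ and all nonnegative $\chi\in C_c^\infty(B_{1/2})$. Then $\nabla w=\nabla\Phi(V)$ and $\|V\|_{C^{\alpha_0}(B_{1/4})}\leq C_1$.
\end{lemma}
\begin{proof}
Let $s:=p$ if $\Phi=\Phi_a$ for some $a$, and $s:=2$ otherwise. Up to constants depending on $\Phi$, the function $1+\Phi(\xi)$ is comparable to $1+|\xi|^s$. In particular $V\in L^s$. Taking $\beta=0$ shows that $\mu:=\dv(wV)$ is a nonnegative Radon measure. Taking for $\chi$ the translates of a mollifier of width $t$, we see that the mollifications satisfy $\langle\beta,\nabla w_t\rangle-\Phi(\beta)\leq\mu_t$ pointwise for all $\beta$. The supremum over $\beta$ bounds $|\nabla w_t|^{s'}$ by a multiple of $1+\mu_t$, where $s':=s/(s-1)$. Hence $w\in W^{1,s'}_{\mathrm{loc}}$. We may now test $\dv(V-\beta)=0$ with $\chi w$, and \eqref{eqn: limit ineq} becomes
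\[
\Phi(V)-\Phi(\beta)\leq\langle\nabla w,V-\beta\rangle\quad\text{a.e.}
\]
Using a countable dense set of $\beta$ gives $\nabla w=\nabla\Phi(V)$.

If $\Phi$ is one of the quadratic forms, then $w$ solves a uniformly elliptic equation with constant coefficients, and the estimate follows. So let $\Phi=\Phi_a$. The inverse of $\nabla c_0$ is the locally H\"older map $\mathbf A(z):=|z|^{p'-2}z$. The function
\[
W(X):=\langle\nabla c_0(a),X\rangle+(1+|a|)^{p-2}w(X)
\]
satisfies $\mathbf A(\nabla W)=a+V$, so it is $p'$-harmonic. Theorem~\ref{thm: qharmonic} then gives the estimate when $a$ ranges over any fixed bounded set.

For $|a|\geq1$ write $|a|^{1-p}W=\langle e,\cdot\rangle+\vartheta w$, where $e:=a/|a|$ and $\vartheta\asymp1/|a|$. By Theorem~\ref{thm: qharmonic}, $\|\vartheta w\|_{C^{1,\alpha_1}(B_{1/3})}\leq C$. Since $|\vartheta w|\leq C/|a|$, interpolation gives $|\vartheta\nabla w|\leq1/2$ on $B_{1/3}$ once $|a|$ exceeds a constant depending only on $n$ and $p$. In that case
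\[
V=|a|\vartheta\,\mathbf M\nabla w,\qquad\mathbf M:=\int_0^1D\mathbf A(e+t\vartheta\nabla w)\,dt,
\]
where $\mathbf M$ is uniformly elliptic and $\|\mathbf M\|_{C^{\alpha_1}(B_{1/3})}\leq C$. The interior Schauder estimate for $\dv(\mathbf M\nabla w)=0$ \cite[Theorem 8.32]{GT} gives $\|w\|_{C^{1,\alpha_1}(B_{1/4})}\leq C\|w\|_{L^\infty}\leq C$, and the bound on $V$ follows.
\end{proof}

We next show that rescaled potentials converge uniformly to solutions of the limiting problem.

\begin{lemma}\label{lem: compact}
Let $\tau_k,\eps_k\to0$ be positive, and let $\Phi_k:=\Phi_{a_k}\to\Phi\in\mathcal F$ in $C^1_{\mathrm{loc}}$. Let $U_k:B_1\to[-1,1]$ be continuous, and let $\gamma_k$ be finite measures on $B_{7/8}\times B_{7/8}$ both of whose marginals agree with Lebesgue measure on $B_{3/4}$. Write $\xi:=(Z-X)/\tau_k$. Suppose that $\gamma_k$-a.e.\ $(X,Z)$ satisfies $|Z-X|\leq\eps_k$ and
\begin{equation}\label{eqn: key}
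U_k(Z-\tau_k\beta)-U_k(X)\geq\tau_k\left\{(1-\eps_k)\Phi_k(\xi)-(1+\eps_k)\Phi_k(\beta)-\eps_k\right\}
\end{equation}
for all $\beta$ with $Z-\tau_k\beta\in B_1$. Then a subsequence of $U_k$ converges locally uniformly in $B_{1/4}$ to a function $w$ with $\nabla w=\nabla\Phi(V)$, where $\|V\|_{C^{\alpha_0}(B_{1/4})}\leq C_1$.
\end{lemma}
\begin{proof}
We take $k$ large throughout. Let $\varphi$ be a Lipschitz function and $f:=U_k-\varphi$. Since $p_0>1$, \eqref{eqn: key} and \eqref{eqn: Phi growth} give $C_\varphi>0$, independent of $k$, such that $\gamma_k$-a.e.
\begin{equation}\label{eqn: key2}
f(Z-\tau_k\beta)-f(X)\geq\tau_k\left(\tfrac12\Phi_k(\xi)-C_\varphi\right)\qquad\text{for all }|\beta|\leq1.
\end{equation}

\emph{Step 1: an energy bound.} Fix $\varphi$ equal to $-2$ on $B_{3/5}$ and to $2$ outside $B_{7/10}$. Then $B_{3/5}\subset\{f>0\}\subset B_{7/10}$, so the condition on the marginals gives
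\[
0=\int\left(f_+(Z)-f_+(X)\right)d\gamma_k\geq\int_{\{f(X)>0\}}\left(f(Z)-f(X)\right)d\gamma_k.
\]
By \eqref{eqn: key2} with $\beta=0$,
\begin{equation}\label{eqn: energy}
\int_{\{|X|<3/5\}}\Phi_k(\xi)\,d\gamma_k\leq C.
\end{equation}
Let $V_k(X)$ be the conditional mean of $\xi$ given $X$. By Jensen's inequality $\int_{B_{1/2}}\Phi_k(V_k)\leq C$, so along a subsequence $V_k\rightharpoonup V$ in $L^{p_0}(B_{1/2})$. For bounded $\chi\geq0$ on $B_{1/2}$ we have
\begin{equation}\label{eqn: lsc}
\liminf_{k\to\infty}\int\chi\,\Phi_k(V_k)\geq\int\chi\,\Phi(V).
\end{equation}
To see this, use $\Phi_k(V_k)\geq\Phi_k(V)+\langle\nabla\Phi_k(V),V_k-V\rangle$ on $\{|V|\leq R\}$ and $\Phi_k\geq0$ elsewhere, and then let $R\to\infty$. In particular $\Phi(V)\in L^1(B_{1/2})$.

\emph{Step 2: convergence in $L^1$.} For $|\zeta|\leq1$, take $\beta=\xi-\zeta$ in \eqref{eqn: key}. By \eqref{eqn: Phi growth},
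\[
U_k(X+\tau_k\zeta)-U_k(X)\geq-C\tau_k(1+\Phi_k(\xi)).
\]
Using this for $\zeta$ and $-\zeta$ together with \eqref{eqn: energy} gives $\|U_k(\cdot+\tau_k\zeta)-U_k\|_{L^1(B_{11/20})}\leq C\tau_k$. Adding such increments,
\[
\|U_k(\cdot+z)-U_k\|_{L^1(B_{1/2})}\leq C(|z|+\tau_k)\qquad\text{for }|z|\leq1/20.
\]
So $U_k$ is within $C(t+\tau_k)$ in $L^1(B_{1/2})$ of its mollification of width $t$, and for fixed $t$ these mollifications are precompact. Hence a subsequence converges to some $w$ in $L^1(B_{1/2})$. As $|U_k|\leq1$, it converges in every $L^q(B_{1/2})$ with $q<\infty$.

\emph{Step 3: the limiting problem.} Fix $\beta\in\R^m$ and $\chi\in C_c^\infty(B_{1/2})$, and put $Z':=Z-\tau_k\beta$. Since $|Z'-X|\to0$ uniformly, Taylor's formula and \eqref{eqn: energy} give
\[
\tau_k^{-1}\left(\chi(Z')-\chi(X)\right)=\langle\nabla\chi(X),\xi-\beta\rangle+o(1)\qquad\text{in }L^1(\gamma_k).
\]
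The left side has integral zero, so $\dv V=0$. Also $\int(\chi U_k)(Z')\,d\gamma_k=\int(\chi U_k)(X)\,d\gamma_k$, whence
\begin{align*}
\frac1{\tau_k}\int\chi(Z')\left(U_k(Z')-U_k(X)\right)d\gamma_k&=-\frac1{\tau_k}\int U_k(X)\left(\chi(Z')-\chi(X)\right)d\gamma_k\\
&\longrightarrow-\int w\,\langle\nabla\chi,V-\beta\rangle.
\end{align*}
If $\chi\geq0$, then by \eqref{eqn: key}, \eqref{eqn: energy}, and Jensen's inequality, the first expression is at least $\int\chi\,(\Phi_k(V_k)-\Phi(\beta))-o(1)$. With \eqref{eqn: lsc} this proves \eqref{eqn: limit ineq}, so Lemma~\ref{lem: limit} applies to $w$ and $V$.

\emph{Step 4: uniform convergence.} Now $w$ is Lipschitz on $B_{1/4}$. Extend this restriction to a Lipschitz function $\tilde w:\R^m\to[-1,1]$. Fix $R<1/4$ and a Lipschitz $\psi\geq0$ equal to $0$ on $B_R$ and to $2$ outside $B_{1/4}$. For $t>0$ consider the open subsets of $B_{1/4}$
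\[
A_t^+:=\{U_k-\tilde w-\psi>t\},\qquad A^-_t:=\{U_k-\tilde w+\psi<-t\}.
\]
By Step 2, $|A_t^\pm|\to0$ as $k\to\infty$ for fixed $t$. Let $M$ be the larger of the constants in \eqref{eqn: key2} for $\varphi=\tilde w\pm\psi$, and let $t>M\tau_k$.

By \eqref{eqn: key2}, for almost every pair, $X\in A_t^+$ implies $B_{\tau_k}(Z)\subset A^+_{t-M\tau_k}$. So $A^+_{t-M\tau_k}\supset E+B_{\tau_k}$ for a set $E$ with $|E|\geq|A_t^+|$. Likewise $Z\in A_t^-+B_{\tau_k}$ implies $X\in A^-_{t-M\tau_k}$, so $|A^-_{t-M\tau_k}|\geq|A_t^-+B_{\tau_k}|$. In both cases the Brunn--Minkowski inequality yields
\[
|A^\pm_{t-M\tau_k}|^{1/m}\geq|A_t^\pm|^{1/m}+\tau_k|B_1|^{1/m}\qquad\text{if }A_t^\pm\neq\emptyset.
\]
If $A^\pm_{2t}\neq\emptyset$, iterating gives $|A_t^\pm|^{1/m}\geq(t/M-\tau_k)|B_1|^{1/m}$, which is false for large $k$. Hence for each $t>0$ we have $|U_k-w|\leq2t$ on $B_R$ for all large $k$.
\end{proof}

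Fix $y_0$ and the chart of Lemma~\ref{lem: chart}. For $b\in\R^m$ and $\eta>0$ put $\delta(b,\eta):=(|b|+\eta)^{p-2}\eta$, and note that
\begin{equation}\label{eqn: delta}
\delta(b,t\eta)\leq t^{p_0-1}\delta(b,\eta)\qquad\text{for }0<t\leq1.
\end{equation}
In the next definition, $b$ plays the role of the mean displacement at scale $r$, and $\eta$ that of its fluctuation. We allow $|b|$ to be much larger than $r$.

\begin{definition}
A triple $(r,\eta,b)$ with $2r+|b|<R_0$ is \emph{flat} if
\begin{enumerate}
\item[(F1)] $\osc_{B_r(-b)}\left(u-\langle\nabla c_0(b),\cdot\rangle\right)\leq r\,\delta(b,\eta)$;
\item[(F2)] whenever $(x,y)\in\Gamma$ and either $x\in B_r(-b)$ or $y\in B_r$, both points lie in the chart and $|y-x-b|\leq r/10$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop: step}
Let $\alpha:=\min\{\alpha_0/2,1/3\}$. There are $\theta,\eps\in(0,1/16)$, depending only on $n$ and $p$, such that if $(r,\eta,b)$ is flat and
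\begin{equation}\label{eqn: small}
h(y_0,2r)\leq\eps\eta,\qquad\eta\leq\eps r,\qquad(r+|b|)\left(1+\frac{|b|}{\eta}\right)^2\leq\eps,
\end{equation}
then $(\theta r,\theta^\alpha\eta,b')$ is flat for some $b'$ with $|b'-b|\leq C_1\eta$.
\end{proposition}
\begin{proof}
The value of $\theta$ is fixed in \eqref{eqn: theta} below in terms of $n$ and $p$ alone. Suppose that no $\eps$ works, and take a sequence of counterexamples (point sets, centers, and triples) with $\eps\to0$. We omit the index of the sequence. Put $\tau:=\eta/r\leq\eps$, $a:=b/\eta$, and $\delta:=\delta(b,\eta)$. We may assume that $\Phi_a\to\Phi\in\mathcal F$. Rescale by
\[
X:=\frac{x+b}r,\qquad Y:=\frac yr,\qquad U(X):=\frac{u(rX-b)-u(-b)-r\langle\nabla c_0(b),X\rangle}{r\delta}.
\]
By (F1), $|U|\leq1$ on $B_1$.

Let $X,Y\in B_1$ and $\xi:=(Y-X)/\tau$, so that $y-x=\eta(a+\xi)$. Since $\eta\delta=\eta^p(1+|a|)^{p-2}$,
\[
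c_0(y-x)=c_0(b)+r\langle\nabla c_0(b),Y-X\rangle+\eta\delta\,\Phi_a(\xi).
\]
By \eqref{eqn: cost0}, \eqref{eqn: Phi error}, and the last condition in \eqref{eqn: small},
\[
|c(x,y)-c_0(y-x)|\leq C\eps\,\eta\delta\,(1+\Phi_a(\xi)).
\]
So for $(x,y)\in\Gamma$ with $X,Y\in B_1$, and for any $X'\in B_1$, \eqref{eqn: support} gives
\begin{equation}\label{eqn: rescaled}
\frac{U(X')-U(X)}{\tau}\geq(1-C\eps)\Phi_a\left(\frac{Y-X}\tau\right)-(1+C\eps)\Phi_a\left(\frac{Y-X'}\tau\right)-C\eps.
\end{equation}
Taking $X'=Y$ and using \eqref{eqn: Phi growth}, we see that such pairs satisfy
\begin{equation}\label{eqn: short}
|Y-X|\leq C\tau^{1-1/p_0}.
\end{equation}

By the first condition in \eqref{eqn: small} and gluing, there is a random triple $(x,y,z)$ such that $(x,y)$ has law $\gamma$, $d_\S(y,z)\leq2\eps\eta$, and the law of $z$ agrees with $\sigma$ on $B_r$. Put $Z:=z/r$, and restrict to the event that $X\in B_{3/4}$ or $Z\in B_{3/4}$. On this event, for small $\eps$, (F2) shows that all three points are in the chart, that $X,Y,Z\in B_{7/8}$, and that $|Y-Z|\leq4\eps\tau$. The restricted law of $(X,Z)$, multiplied by $|\S^{n-1}|r^{-m}$, has both marginals equal to Lebesgue measure on $B_{3/4}$. By \eqref{eqn: Phi growth} we may replace $Y$ by $Z$ in \eqref{eqn: rescaled} and \eqref{eqn: short} after enlarging $C$. Thus Lemma~\ref{lem: compact} applies, with $\eps_k=C(\eps+\tau^{1-1/p_0})$. Pass to the subsequence, and let $w$ and $V$ be as in that lemma.

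Put $\beta_0:=V(0)$ and $b':=b+\eta\beta_0$. Then $|b'-b|\leq C_1\eta$ and $\nabla c_0(b')-\nabla c_0(b)=\delta\,\nabla\Phi_a(\beta_0)$. The numbers
\[
Q:=\frac{\delta(b',\theta^\alpha\eta)}{\delta}=\left(\frac{|a+\beta_0|+\theta^\alpha}{1+|a|}\right)^{p-2}\theta^\alpha
\]
are bounded away from zero along the sequence. On $B_{2\theta}$ we have $|V-\beta_0|\leq2C_1\theta^{\alpha_0}$. So \eqref{eqn: Phi size} and \eqref{eqn: delta} give, on $B_{2\theta}$,
\begin{equation}\label{eqn: theta}
|\nabla\Phi_a(V)-\nabla\Phi_a(\beta_0)|\leq C\left(2C_1\theta^{\alpha_0-\alpha}\right)^{p_0-1}Q\leq\frac Q8,
\end{equation}
provided $\theta$ was chosen small in terms of $n$ and $p$. Since $\nabla\Phi_a(V)\to\nabla w$ and $U\to w$ uniformly on $B_{2\theta}$, far enough along the sequence
\[
\osc_{B_{2\theta}}\left(U-\langle\nabla\Phi_a(\beta_0),\cdot\rangle\right)\leq\frac{\theta Q}2+o(1)\leq\theta Q.
\]
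The ball $B_{\theta r}(-b')$ corresponds to $X\in B_\theta(-\tau\beta_0)\subset B_{2\theta}$, so this gives (F1) for the new triple. If $(x,y)\in\Gamma$ and either $x\in B_{\theta r}(-b')$ or $y\in B_{\theta r}$, then $X,Y\in B_1$ by (F2) for the old triple. By \eqref{eqn: short}, $|y-x-b'|\leq r(C\tau^{1-1/p_0}+C_1\tau)$, which is eventually at most $\theta r/10$. Finally $2\theta r+|b'|\to0$. So the new triple is eventually flat, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: local}]
Take $\alpha,\theta,\eps$ from Proposition~\ref{prop: step}, and set
\[
r_j:=\theta^jr_0,\qquad\eta_j:=K\rho^{1-\alpha}r_j^\alpha,\qquad b_0:=0.
\]
We will choose first $r_0<R_0/4$ small and then $K\geq2/(\eps\theta)$ large, both in terms of $n$ and $p$. As the sphere is bounded, we may assume that $\rho$ is small in terms of all these constants.

By \eqref{eqn: local hyp} with $r=\pi$ and Lemma~\ref{lem: global},
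\begin{equation}\label{eqn: start}
\sup_\Gamma c\leq\osc_{\S^{n-1}}u\leq C\rho^{(1-\alpha)(p-1)}.
\end{equation}
For large $K$ the right side is at most $r_0\eta_0^{p-1}$, which gives (F1) for $(r_0,\eta_0,b_0)$. For small $\rho$, \eqref{eqn: start} also gives (F2), and $\eta_0\leq\eps r_0$.

Suppose that $(r_j,\eta_j,b_j)$ is flat, that $|b_{i+1}-b_i|\leq C_1\eta_i$ for $i<j$, and that $\eta_j\leq\eps r_j$. Then $r_j\geq\rho$, so $h(y_0,2r_j)\leq2\eta_j/K\leq\eps\eta_j$. Moreover $|b_j|\leq C\eta_0=C\eta_j(r_0/r_j)^\alpha$, and since $3\alpha\leq1$,
\[
(r_j+|b_j|)\left(1+\frac{|b_j|}{\eta_j}\right)^2\leq Cr_j\left(\frac{r_0}{r_j}\right)^{3\alpha}\leq Cr_0.
\]
Here $C$ does not depend on $r_0$ or $K$, and we choose $r_0$ with $Cr_0\leq\eps$. Proposition~\ref{prop: step} then gives a flat triple $(r_{j+1},\eta_{j+1},b_{j+1})$ with $|b_{j+1}-b_j|\leq C_1\eta_j$.

We stop at the first $j$ with $\eta_j>\eps r_j$. For this index the triple is flat, and
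\[
2\rho\leq\theta\,(K/\eps)^{\frac1{1-\alpha}}\rho\leq r_j<(K/\eps)^{\frac1{1-\alpha}}\rho.
\]
Thus $\cB(y_0,\rho)\subset B_{r_j}$. By (F2), every cell $D_l$ with $\omega_l\in\cB(y_0,\rho)$ lies in $B_{2r_j}(-b_j)$, whose geodesic diameter is at most $8r_j\leq C_0\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Condition \eqref{eqn: local hyp} holds at every $y_0$ with $\rho=\mk_\infty(\sigma,\nu)$. Apply Theorem~\ref{thm: local} with $y_0=\omega_l$ for each $l$.
\end{proof}

\section{Application to randomly sampled points}
In this section $m=n-1\geq2$, and the points $\omega_l$ are independent with law $\sigma$. We first estimate $h$ by the bisection argument of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT}; see \cite{GTS} for its use with $\mk_\infty$. We need the following fact.

\begin{theorem}[\cite{GHKR}]\label{thm: cube}
There is a bi-Lipschitz, volume preserving map from the closed unit ball of $\R^m$ onto a cube.
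\end{theorem}

\begin{lemma}\label{lem: probability}
For any $y_0\in\S^{n-1}$ and $\rho>0$, condition \eqref{eqn: local hyp} fails with probability at most $C\exp(-L\rho^m/C)$.
\end{lemma}
\begin{proof}
We claim that for $0<s\leq r$,
\begin{equation}\label{eqn: one scale}
\mathbb{P}\left(h(y_0,r)>Cs\log(2r/s)\right)\leq C(r/s)^m\exp(-Ls^m/C).
\end{equation}
Suppose first that $8\sqrt m\,r<R_0$, and let $Q:=[-4r,4r]^m$ in the chart at $y_0$. Bisect $Q$ repeatedly, using the coordinate directions in cyclic order. The $2^j$ boxes of generation $j$ have sides comparable to $\ell_j:=8r\,2^{-j/m}$. Let $N$ be the last generation with $\ell_N\geq2s$. By Chernoff's inequality, a box $R$ of generation $j\leq N$ violates
\begin{equation}\label{eqn: boxes}
\left|\frac{\nu(R)}{\sigma(R)}-1\right|\leq\frac s{\ell_j}
\end{equation}
with probability at most $2\exp(-L\ell_j^{m-2}s^2/C)\leq2\exp(-Ls^m/C)$. There are at most $C(r/s)^m$ such boxes, so we may assume that \eqref{eqn: boxes} holds for all of them.

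Let $\nu_j$ be obtained from $\nu$ by spreading the mass of each box of generation $j$ uniformly over that box, with no change outside $Q$. Then $\mk_\infty(\nu,\nu_N)\leq Cs$. In a box $R$ of generation $j<N$ with halves $R'$ and $R''$, the monotone piecewise affine map in the bisected coordinate carries $\nu_j$ to $\nu_{j+1}$. It moves points by at most $C\ell_j|\nu(R')/\nu(R)-1/2|\leq Cs$. Finally $\nu_0=q\sigma$ on $Q$, with $|q-1|\leq s/(8r)$. Dilating this part of $\nu_0$ by $q^{1/m}$ moves points by at most $Cs$ and produces a measure equal to $\sigma$ on $B_{2r}\supset\cB(y_0,r)$. Hence $h(y_0,r)\leq C(N+2)s$, which proves \eqref{eqn: one scale} in this case.

For the remaining $r$, which satisfy $r\geq1/C$, it suffices to bound $\mk_\infty(\sigma,\nu)$, and we may assume $s\leq1/2$. The radial volume preserving map from a ball onto a hemisphere is bi-Lipschitz. So Theorem~\ref{thm: cube} gives a bi-Lipschitz map with constant Jacobian from $[0,1/2]\times[0,1]^{m-1}$ onto a closed hemisphere, and it sends the boundary to the equator. Extending it by reflection, we obtain a Lipschitz map $[0,1]^m\to\S^{n-1}$ that pushes Lebesgue measure to $\sigma$. Realize the $\omega_l$ as images of independent uniform points of $[0,1]^m$. The same bisection argument in this cube, where now $q=1$, proves \eqref{eqn: one scale}.

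Let $\rho_0\geq L^{-1/m}$, and apply \eqref{eqn: one scale} with $r=2^i\rho_0$ and $s=2^{i\alpha/2}\rho_0$ for all integers $i\geq0$. The exceptional probabilities sum to at most $C\exp(-L\rho_0^m/C)$. Outside these events, monotonicity of $h$ gives $h(y_0,r)\leq C_2\rho_0^{1-\alpha}r^\alpha$ for all $r\geq\rho_0$, with $C_2\geq1$ depending only on $n$ and $p$. The lemma follows with $\rho_0:=C_2^{-1/(1-\alpha)}\rho$; it is trivial if this number is less than $L^{-1/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: random}, upper bounds]
Let $L^{-1/m}\leq\rho\leq\pi$, and cover the sphere by at most $C\rho^{-m}$ balls $\cB(y_i,\rho)$. Let $\mathcal E_i$ be the event that \eqref{eqn: local hyp} fails at $y_i$. By exchangeability, $\mathbb{P}(\diam(D_1)>C_0\rho)$ is the expected proportion of cells with diameter greater than $C_0\rho$. By Theorem~\ref{thm: local} and the Cauchy--Schwarz inequality, this is at most
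\[
\sum_i\mathbb{E}\left(\nu(\cB(y_i,\rho))\mathbf 1_{\mathcal E_i}\right)\leq\sum_iC\rho^m\,\mathbb{P}(\mathcal E_i)^{1/2}\leq C\exp(-L\rho^m/C).
\]
This proves \eqref{eqn: tail}, the other values of $t$ being trivial. A union bound gives $\mathbb{P}(\max_l\diam(D_l)>tL^{-1/m})\leq CL\exp(-t^m/C)$. The upper bound in \eqref{eqn: two sided} follows, and so does the bound on the expectation by integrating in $t$.
\end{proof}

For the lower bound we find in the sample a cluster of order $\log L$ points that lie nearly on a line. Their cells cut a region of diameter about $(\log L/L)^{1/m}$ into thin slices. The alignment has to be very accurate only near a bounded number of the points, so such a cluster is likely to occur somewhere.

\begin{proof}[Proof of Theorem~\ref{thm: random}, lower bounds]
Let $\rho:=(A\log L/L)^{1/m}$, where $A=A(n,p)$ is so large that the probability in Lemma~\ref{lem: probability} is at most $CL^{-2}$. Fix a set $\mathcal N\subset\S^{n-1}$ with cardinality comparable to $L/\log L$ such that the balls $\cB(y_0,\rho)$, $y_0\in\mathcal N$, are disjoint. With probability tending to one, \eqref{eqn: local hyp} holds at every $y_0\in\mathcal N$.

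In the chart at $y_0\in\mathcal N$ write $Y_l:=\omega_l/\rho$. After this rescaling, a cell contained in the chart has volume
\[
v:=\frac{|\S^{n-1}|}{L\rho^m}\asymp\frac1{\log L}.
\]
Let $\mu>0$ be small, to be fixed in terms of $n$ and $p$. The constants $C$ below do not depend on $\mu$, and $L$ is taken large in terms of $\mu$. Set
\[
\kappa:=\min\left\{p-1,\frac1{p-1}\right\},\quad J:=\lceil\mu^{-m}\rceil,\quad\eps:=\mu^{m+(m+2)/\kappa^2},\quad t_i:=\eps^2\,2^{-i/\kappa^2},
\]
and let the integer $N\geq0$ satisfy $\mu\leq J2^Nv<2\mu$. Then $t_{i+1}\leq t_i/2$ and
\begin{equation}\label{eqn: parameters}
J\sqrt\eps\leq2\mu,\qquad(J\eps)^{\kappa^2}\leq2\mu^{m+2},\qquad\tfrac12\mu^{m+1}\leq2^Nv\leq2\mu^{m+1}.
\end{equation}
Let $e$ be the last coordinate vector. We say that there is a \emph{cluster} at $y_0$ if the points $Y_l$ in $B_{\sqrt\eps}$ are exactly the following, for $j=1,\dots,J$:
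\begin{itemize}
\item one point in $B_{t_N^2}(j\eps e)$, called the \emph{central point} of group $j$;
\item $2^{N-i}$ points in each of the two balls $B_{t_i^2}((j\eps\pm t_i)e)$, for $i=0,\dots,N$.
\end{itemize}
These balls are disjoint and lie in $B_{2J\eps}\subset B_{\sqrt\eps}$. The $2^{N+2}-1$ points with a given $j$ form \emph{group} $j$.

\emph{Step 1: a cluster occurs.} Consider first a Poisson process with intensity $L\sigma$, which has intensity $1/v$ in the rescaled chart. Let $n_B$ be the number of points required in one of the balls $B$ above. Since $n_Bv\leq1$, the probability of a cluster at $y_0$ is
\[
\exp\left(-\frac{|B_{\sqrt\eps}|}v\right)\prod_B\frac{(|B|/v)^{n_B}}{n_B!}\geq\exp\left(-\frac{C\mu}v\right)\prod_B|B|^{n_B}.
\]
Moreover,
\[
\sum_Bn_B\log\frac1{|B|}\leq CJ\sum_{i=0}^N2^{N-i}\left(i+\log\frac1\mu\right)\leq\frac{C\mu\log(1/\mu)}v.
\]
So for small $\mu$ the probability is at least $L^{-1/2}$. These events are independent for different $y_0\in\mathcal N$, so the probability that none occurs is at most $\exp(-L^{1/2}/(C\log L))$. Conditioning the process to have exactly $L$ points multiplies this bound by at most $C\sqrt L$. Thus, with probability tending to one, our sample has a cluster at some $y_0$ where \eqref{eqn: local hyp} holds. We fix such a $y_0$. The rest of the proof is deterministic.

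\emph{Step 2: rescaling.} Let $I$ be the set of indices of the cluster, let $\Omega:=\bigcup_{l\in I}D_l$, and pick $x_0\in\Omega$. We describe cells in the variable $X:=(x-x_0)/\rho$. By \eqref{eqn: start}, $\sup_\Gamma d_\S$ tends to zero as $L\to\infty$. So, with $\Lambda:=2C_0+1$, the ball $\{|X|<2\Lambda\}$ lies in the chart, as does every $\omega_l$ whose cell meets this ball. Let $I'$ be the set of these indices. By Theorem~\ref{thm: local}, $\Omega\subset B_\Lambda$ in the variable $X$, and by the choice of $N$ we have $|\Omega|\geq\mu$.

Define
\[
S(X,Y):=-\frac{c(x_0+\rho X,\rho Y)}{\rho^2(|x_0|+\rho)^{p-2}}-\langle P,Y\rangle,\qquad\mathsf w(X,Y):=\left(\frac{|x_0+\rho X-\rho Y|}{|x_0|+\rho}\right)^{p-2},
\]
where $P\in\R^m$ is chosen so that $\nabla_YS(0,0)=0$. For $l\in I'$ there are functions $\phi_l$, each equal to $S(\cdot,Y_l)$ plus a constant, such that $D_l=\{\phi_l=\max_{k\in I'}\phi_k\}$ in $B_{2\Lambda}$. By \eqref{eqn: cost2},
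\begin{equation}\label{eqn: S}
|D^2S|\leq C\mathsf w,\qquad\langle D_XD_YS\,\zeta,\zeta\rangle\geq\mathsf w|\zeta|^2/C.
\end{equation}
These bounds may be integrated along any segment on which only one of $X$ and $Y$ varies, since $S$ is $C^1$ and such a segment has at most one singular point. If the segment lies in $B_{2\Lambda}\times B_1$ and has length $t$, then by \eqref{eqn: segment} the integral of $\mathsf w$ over it is comparable to $R^{p-2}t$ for some $R\in[t/C,C]$. It therefore lies between $t^{1/\kappa}/C$ and $Ct^\kappa$. Hence, on $B_{2\Lambda}\times B_1$,
\begin{align}
|\nabla_YS(X,Y)-\nabla_YS(X',Y')|&\leq C\left(|X-X'|+|Y-Y'|\right)^\kappa,\label{eqn: holder}\\
\partial_{Y_m}S(X+te,Y)-\partial_{Y_m}S(X,Y)&\geq t^{1/\kappa}/C\qquad(t\geq0).\label{eqn: monotone}
\end{align}

\emph{Step 3: $\Omega$ contains a ball.} Integrate \eqref{eqn: S} in $Y$ from $Y_k$ to $Y_l$, for distinct $k,l\in I'$. This gives $\vartheta=\vartheta(n,p)\in(0,1)$ such that $\phi_l-\phi_k$ is strictly increasing on $B_{2\Lambda}$ along every vector within $3\vartheta$ of $(Y_l-Y_k)/|Y_l-Y_k|$. If $k\in I$ and $l\in I'\setminus I$, then $|Y_k|/|Y_l|\leq2J\sqrt\eps\leq4\mu$, so for small $\mu$ this unit vector is within $\vartheta$ of $Y_l/|Y_l|$.

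Split $I'\setminus I$ into at most $C$ classes such that, in each class, all the vectors $Y_l/|Y_l|$ are within $\vartheta$ of one unit vector $\zeta$. For such a class $I''$, the function
\[
G:=\max_{l\in I''}\phi_l-\max_{k\in I}\phi_k
\]
is strictly increasing on $B_{2\Lambda}$ along every vector within $\vartheta$ of $\zeta$. Let $0<\tau\leq\vartheta$. If $X\in\Omega$ is within distance $\tau$ of a point $X'\in D_l$ with $l\in I''$, then
\[
G(X)\leq0\leq G(X')<G(X+\tau\zeta/\vartheta).
\]
On each line parallel to $\zeta$, such points $X$ therefore lie in an interval of length $\tau/\vartheta$. Summing over the classes, the points of $\Omega$ within distance $\tau$ of a cell $D_l$ with $l\notin I$ have total volume at most $C\tau$. We choose $\tau\asymp\mu$ so that this is less than $\mu\leq|\Omega|$. Then there is $X_1\in\Omega$ with $B_\tau(X_1)\subset\Omega$.

\emph{Step 4: a level set crosses this ball.} By \eqref{eqn: parameters}, the cells of one group have total volume at most $8\mu^{m+1}$, whereas $|B_{\tau/4}|\asymp\mu^m$. So for small $\mu$, the ball $B_{\tau/4}(X_1)$ meets cells of three groups $j_-<j<j_+$. Let $*$ be the index of the central point of group $j$. Let $F$ be $\partial_{Y_m}S(\cdot,Y_*)$ minus a median of this function on $D_*$. Thus $D_*\cap\{F\geq0\}$ and $D_*\cap\{F\leq0\}$ both have volume at least $v/2$.

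For $l\in I\setminus\{*\}$, put $s_l:=\pm t_i$ if $Y_l\in B_{t_i^2}((j\eps\pm t_i)e)$, and $s_l:=(j'-j)\eps$ if $Y_l$ belongs to a group $j'\neq j$. Then $|s_l|\leq J\eps$ and $|Y_l-Y_*-s_le|\leq3s_l^2$. By \eqref{eqn: holder}, which also bounds $|\nabla_YS|$, there are constants $a_l$ and $C_3=C_3(n,p)$ such that
\begin{equation}\label{eqn: expansion}
\left|\frac{\phi_l-\phi_*}{s_l}-(F-a_l)\right|\leq C_3|s_l|^\kappa\qquad\text{on }B_{2\Lambda}.
\end{equation}
Suppose $s_l>0$. Evaluating \eqref{eqn: expansion} at a point of $D_*\cap\{F\geq0\}$, and then on $D_l$, gives
\begin{equation}\label{eqn: one side}
a_l\geq-C_3s_l^\kappa,\qquad F\geq-2C_3s_l^\kappa\quad\text{on }D_l.
\end{equation}
In the same way $F\leq2C_3|s_l|^\kappa$ on $D_l$ if $s_l<0$.

So $B_{\tau/4}(X_1)$ contains a point where $F\geq-C(J\eps)^\kappa$ and a point where $F\leq C(J\eps)^\kappa$. Move these by $\tau e/4$ and $-\tau e/4$ respectively. By \eqref{eqn: monotone} and \eqref{eqn: parameters}, for small $\mu$ we obtain $X_\pm\in B_{\tau/2}(X_1)$ with $\pm F(X_\pm)\geq\mu^{1/\kappa}/C$. By \eqref{eqn: holder} there is $\tau'\in(0,\tau/2)$, depending only on $n$, $p$, and $\mu$, such that $\pm F>0$ on the closed ball of radius $\tau'$ about $X_\pm$. Since $m\geq2$, we can translate the segment $[X_-,X_+]$ by an orthogonal vector of length $\tau'$. The segment and its translate each contain a zero of $F$. Thus $F$ has two zeros in $\Omega$ at distance at least $\tau'$.

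\emph{Step 5: every zero of $F$ in $\Omega$ lies in $D_*$.} Suppose instead that $F$ vanishes at a point of $D_l$ with $l\in I\setminus\{*\}$. By symmetry assume $s:=s_l>0$, and put $g:=C_3s^\kappa$. Evaluating \eqref{eqn: expansion} at that point gives $a_l\leq g$, and so
\[
\phi_l-\phi_*\geq s(F-2g)\qquad\text{on }B_{2\Lambda}.
\]
In particular $F\leq2g$ on $D_*$. Let $k$ belong to group $j$ with $0<s_k\leq s/2$. On $D_k$ we have $F\geq-2g$ by \eqref{eqn: one side}, and by \eqref{eqn: expansion} and \eqref{eqn: one side},
\[
s(F-2g)\leq\phi_l-\phi_*\leq\phi_k-\phi_*\leq s_k(F+2g)\leq\frac s2(F+2g).
\]
Thus $F\leq6g$ on $D_k$. Hence all these cells $D_k$, and at least half of $D_*$, lie in $B_\Lambda\cap\{|F|\leq6g\}$. By \eqref{eqn: monotone} this set has volume at most $Cg^\kappa\leq Cs^{\kappa^2}$.

If $l$ belongs to group $j$ and $s=t_i$, there are $2^{N-i}-1$ such indices $k$, so $2^{N-i-1}v\leq C\eps^{2\kappa^2}2^{-i}$. If $l$ belongs to another group, there are at least $2^N$ such indices, so $2^Nv\leq C(J\eps)^{\kappa^2}$. In both cases \eqref{eqn: parameters} gives $\mu^{m+1}\leq C\mu^{m+2}$, which is false for small $\mu$.

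We now fix $\mu=\mu(n,p)$ small enough for all of the steps above. Steps 4 and 5 give $\diam(D_*)\geq\tau'\rho/2$, which is the lower bound in \eqref{eqn: two sided}. The lower bound for the expectation follows for large $L$. For the remaining $L$ it follows from $\diam(D_l)\geq L^{-1/m}/C$.
\end{proof}

\end{document}
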